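\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
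\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pred}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\diam}{diam}

\title{Stochastic Differential Variational--Hemivariational Inequalities beyond the Dominance Condition, with an Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic evolution equation in a Hilbert space whose drift and diffusion depend on a solution of a state-dependent variational--hemivariational inequality. Song, Zhang and Huang solved this system under a dominance condition that makes the inequality strongly monotone. We show that, for existence, dominance is needed only in the directions on which the noise does not act. For coercive inequalities of G\aa rding type that depend differentiably on the state, this weaker condition gives a martingale mild solution. The equilibrium set may be disconnected and have no continuous selection, the noise may be degenerate, and the semigroup is arbitrary. The condition is sharp: if dominance fails on a subspace, some system whose noise-free directions lie in that subspace has no solution. Under full dominance we recover existence and uniqueness on the given stochastic basis, without the standard-Borel hypothesis of the earlier theorem. The proof selects an equilibrium by Brouwer degree and shows that the state spends no time where this selection jumps. As an application, a thermoelastic contact problem with an arbitrarily small nondegenerate Brownian body force is solvable for all values of the slip-dependence and softening constants.
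\end{abstract}

\noindent\textbf{Keywords:} stochastic differential variational--hemivariational inequality; smallness condition; martingale solution; Brouwer degree; thermoelastic contact.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49J40, 60H15, 47J20, 47H11, 74M15.

\section{Introduction}

A differential variational inequality couples an evolving state $x$ with a variable $u$ that is in constrained equilibrium at each instant; see Pang and Stewart \cite{PS}. A finite-dimensional stochastic version was studied by Zhang et al.\ \cite{ZCHL}. To describe nonconvex contact laws, Song, Zhang and Huang \cite{SZH} introduced the following stochastic differential variational--hemivariational inequality (SDVHVI) in Hilbert spaces:
\begin{equation}\label{eq:system}
\left\{
\begin{aligned}
&dx(t)=[Ax(t)+f(t,\omega,x(t),u(t))]\,dt+g(t,\omega,x(t),u(t))\,dW(t),\qquad x(0)=x_0,\\
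&u(t)\in K,\qquad \Psi_{t,\omega,x(t)}(u(t),v)\geq0\quad\text{for all }v\in K,
\end{aligned}
\right.
\end{equation}
where
\begin{align}
\Psi_{t,\omega,x}(u,v)={}&\pair{\Phi(t,\omega,x,u)-\lambda(t,\omega)}{v-u}
+\varphi(t,\omega,u,v)-\varphi(t,\omega,u,u)\notag\\
&+J^\circ(\gamma u;\gamma(v-u))+F(v)-F(u).\label{eq:Psi}
\end{align}
Their main result \cite[Theorem~4.10]{SZH} gives a unique mild solution. Its central hypothesis is the dominance condition
\begin{equation}\label{eq:dominance}
\delta=m_\Phi-c_\varphi-c_J\norm\gamma^2>0,
\end{equation}
in which $m_\Phi$ is the strong monotonicity constant of $\Phi$, while $c_\varphi$ and $c_J$ measure the loss of monotonicity caused by $\varphi$ and $J$. Under \eqref{eq:dominance}, $u$ is a Lipschitz function of $x$, and the contraction principle applies.

Condition \eqref{eq:dominance} excludes coexisting equilibria and jumps between them, which are typical effects of softening and slip weakening. For a static inequality, compactness and coercivity often give existence without such a condition; see, for example, \cite{MYZ}. This does not carry over to \eqref{eq:system}. We shall see that already for $\delta=0$ a scalar system may have no solution on any probability space, although all its frozen inequalities are solvable.

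Without \eqref{eq:dominance}, system \eqref{eq:system} is a stochastic inclusion whose drift and diffusion are only upper semicontinuous and have nonconvex values. The existence theorems for evolution inclusions that we know do not cover this case. Da Prato and Frankowska \cite{DF} treat Lipschitz multifunctions. Jakubowski, Kamenskii and Raynaud de Fitte \cite{JKR} assume convex values and an Osgood-type modulus of continuity, and Angelini, Benedetti and Cretarola \cite{ABC} assume a convex graph. In finite dimension, with uniformly elliptic noise, one can insert a Borel selection and use Krylov's theory of equations with measurable coefficients \cite{Kr}. The closest result for degenerate noise is that of Krylov and Liptser \cite[Theorem~2.5]{KL}. It is finite-dimensional, and it requires $C^2$ maps that send the discontinuity set to Lebesgue null sets and the process to nondegenerate ones. In our problem the discontinuity set lies in a Hilbert space and is defined implicitly by Lipschitz maps.

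We replace \eqref{eq:dominance} by the G\aa rding-type inequality
\begin{equation}\label{eq:garding}
\Psi_{t,\omega,x}(u_1,u_2)+\Psi_{t,\omega,x}(u_2,u_1)\leq-\pair{\cA(u_1-u_2)}{u_1-u_2},
\end{equation}
where $\cA$ is a compact perturbation of a uniformly positive operator. In contact problems \eqref{eq:garding} holds for all values of the friction and softening constants, because the traces are compact. Dominance corresponds to positivity of $\cA$. The noise acts on the inequality through the operator $D_x\Phi\,g$, and we ask only that
\begin{equation}\label{eq:intro-condition}
\pair{\cA v}{v}>0\qquad\text{for all }v\neq0\text{ with }(D_x\Phi\,g)^*v=0.
\end{equation}

The main contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item Under \eqref{eq:garding}, \eqref{eq:intro-condition} and the coercivity and regularity assumptions of Section~\ref{sec:model}, the SDVHVI has a martingale mild solution (Theorem~\ref{thm:main}). The same theorem contains \cite[Theorem~4.10]{SZH} and removes its standard-Borel hypothesis.
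\item Condition \eqref{eq:intro-condition} is sharp for every $\cA$ and every noise-free subspace (Proposition~\ref{prop:sharp}). Without full dominance, uniqueness and solvability on the given stochastic basis can both fail.
\item We construct an equilibrium selection that is continuous off a thin set (Theorem~\ref{thm:selection}). We also show that mild It\^o processes with merely predictable coefficients avoid such sets (Proposition~\ref{prop:avoid}).
\item In the contact model of \cite{SZH}, nondegenerate thermal noise confines the smallness condition to divergence-free displacements, and a nondegenerate Brownian body force removes it (Theorem~\ref{thm:contact}).
\end{enumerate}

Several ideas come from earlier work. Showing that a limit process spends no time in the discontinuity set is the strategy of \cite{KL}. Freezing the diffusion over one short step is due to Fournier and Printems \cite{FP}; see also \cite{DR}. Our counting of scales is in the spirit of the local entropy averages of \cite{HS}. Lemma~\ref{lem:projection} is a Hilbert-space form of the projection lemma of control theory \cite{GA}. The delayed approximation and the tightness argument follow \cite{JKR}, and relaxed controls are used as in \cite{ENJ}.

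Section~\ref{sec:prelim} recalls the tools we need, and Section~\ref{sec:model} gives the solution concepts and assumptions. Section~\ref{sec:main} proves the main theorem and its sharpness. Section~\ref{sec:application} treats the contact problem, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The spaces $H_1,H_2,H_3$ are separable real Hilbert spaces, $Z$ is a separable Banach space, and $K$ is a nonempty closed convex subset of $H_2$. We write $\cL$ and $\cL_2$ for bounded and Hilbert--Schmidt operators. For a locally Lipschitz $J:Z\to\R$, the Clarke derivative $J^\circ(z;h)$ is upper semicontinuous in $(z,h)$, and continuous and sublinear in $h$ \cite{Cl}.

The basis $(\Omega,\cF,\{\cF_t\},\Pp)$ is complete and satisfies the usual conditions. It carries an $H_3$-valued $Q$-Wiener process $W$. Put $H_0=Q^{1/2}H_3$ and $\cL_2^0=\cL_2(H_0,H_1)$. Then $W=\sum_i\beta_iw_i$, with independent Brownian motions $\beta_i$ and an orthonormal basis $(w_i)$ of $H_0$.

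Points of $\Theta=[0,T]\times\Omega$ are written $\theta=(t,\omega)$ and are often suppressed. The $dt\otimes\Pp$-completion of the predictable $\sigma$-algebra is $\Pred$, and $L^2_\Pred(H)=L^2(\Theta,\Pred;H)$. We use predictable representatives. We fix a countable dense set $\cH\subset H_1$.

\subsection{Stochastic convolutions}

The facts in this subsection are standard \cite{DZ}. Let $A$ generate a $C_0$-semigroup $S$ on $H_1$ and let $x_0\in L^2(\Omega,\cF_0;H_1)$. Let $W'$ be a cylindrical Wiener process on a separable Hilbert space $\cU$; the case $\cU=H_0$ covers $W$. For $b\in L^2_\Pred(H_1)$ and $\sigma\in L^2_\Pred(\cL_2(\cU,H_1))$, the process
\begin{equation}\label{eq:mildprocess}
X(t)=S(t)x_0+\int_0^tS(t-s)b(s)\,ds+\int_0^tS(t-s)\sigma(s)\,dW'(s)
\end{equation}
has a predictable version, and
\begin{equation}\label{eq:moment}
\E\norm{X(t)}^p\leq C\Bigl(\E\norm{x_0}^p+\E\int_0^t(\norm b^p+\norm\sigma^p)\,ds\Bigr),\qquad p=2,4.
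\end{equation}
Put $I(t)=\int_0^tb\,ds+\int_0^t\sigma\,dW'$. By the stochastic Fubini theorem,
\begin{equation}\label{eq:integrated}
\int_0^tX(s)\,ds=\int_0^tS(t-s)\bigl(x_0+I(s)\bigr)\,ds,\qquad t\in[0,T].
\end{equation}
This identity determines $X$ almost everywhere.

Estimate \eqref{eq:moment} and the contraction principle in the norm $(\E\int_0^Te^{-\beta t}\norm{X}^2dt)^{1/2}$ give the next lemma, as in the proof of \cite[Theorem~4.10]{SZH}.

\begin{lemma}\label{lem:lipschitz}
Let $b(\theta,x)$ and $\sigma(\theta,x)$ be $\Pred$-measurable in $\theta$, uniformly Lipschitz in $x$, and square integrable at $x=0$. Then \eqref{eq:mildprocess} with coefficients $b(\cdot,X)$, $\sigma(\cdot,X)$ has a unique solution in $L^2_\Pred(H_1)$. The Picard map is a $\frac12$-contraction for a weight $\beta$ that depends only on $S$, $T$ and the Lipschitz constant.
\end{lemma}

We also use the martingale representation theorem \cite[Theorem~8.2]{DZ}. Let $M$ be a continuous square-integrable $H_1$-valued martingale with $M(0)=0$ and quadratic variation $\int_0^tq\,ds$, where $q$ is predictable. Then, on a product extension of the basis, $M=\int_0^\cdot q^{1/2}dW'$ for a cylindrical Wiener process $W'$ on $H_1$.

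\subsection{Measurable selections and stable convergence}

\begin{lemma}[{\cite[Theorems~III.22 and III.23]{CV}}]\label{lem:selection}
Let $(\Theta',\mathcal G)$ be complete for a finite measure, let $\cW$ be Polish, and let $B\in\mathcal G\otimes\mathcal B(\cW)$. Then the projection of $B$ on $\Theta'$ belongs to $\mathcal G$. On this projection, $B$ has a sequence of measurable selections that is dense in every section.
\end{lemma}

A function of two variables is \emph{Carath\'eodory} if it is measurable in the first and continuous in the second.

\begin{lemma}[\cite{JM,CRV}]\label{lem:stable}
Let $(\xi_k)$ be a tight sequence of random variables in a Polish space $\cW$. There are a subsequence and a probability $\bar\Pp$ on $\Omega\times\cW$, with first marginal $\Pp$, such that $\E h(\cdot,\xi_k)\to\int h\,d\bar\Pp$ for every bounded Carath\'eodory function $h$.
\end{lemma}

For a Euclidean space $N$, let $\cV$ be the Polish space of measures on $[0,T]\times N$ whose first marginal is Lebesgue measure, with the topology of weak convergence. The integral of a bounded Carath\'eodory function on $[0,T]\times N$ is continuous on $\cV$ \cite{JM,CRV}.

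\subsection{A solvability theorem for equilibrium problems}

\begin{theorem}\label{thm:BO}
Let $B:K\times K\to\R$ vanish on the diagonal, be upper semicontinuous in the first variable, and be convex and lower semicontinuous in the second. Suppose that $B(u,v)+B(v,u)\leq-\delta_0\norm{u-v}^2$ with $\delta_0>0$. Then exactly one $u\in K$ satisfies $B(u,v)\geq0$ for all $v\in K$.
\end{theorem}

Existence is a case of Blum and Oettli \cite[Theorem~1]{BO}, applied in the weak topology. Their coercivity condition holds because $B(u_0,\cdot)$ has a continuous affine minorant for any $u_0\in K$, so that $B(u,u_0)<0$ for large $\norm u$. Uniqueness follows by adding the inequalities of two solutions.

\section{The SDVHVI and standing assumptions}\label{sec:model}

Let $\Sol(\theta,x)$ be the set of $u\in K$ such that $\Psi_{\theta,x}(u,v)\geq0$ for all $v\in K$.

\begin{definition}
A \emph{mild solution} of \eqref{eq:system} is a pair $(x,u)\in L^2_\Pred(H_1)\times L^2_\Pred(H_2)$ such that $u(t)\in\Sol(t,\omega,x(t))$ almost everywhere and, for each $t$, almost surely,
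\[
x(t)=S(t)x_0+\int_0^tS(t-s)f(s,x(s),u(s))\,ds+\int_0^tS(t-s)g(s,x(s),u(s))\,dW(s).
\]
A \emph{martingale mild solution} is a mild solution on an extension of the basis. An extension is a basis $(\Omega\times\Omega',\bar\cF,\{\bar\cF_t\},\bar\Pp)$ with first marginal $\Pp$, whose filtration contains $\{\cF_t\}$, and for which $W$ is still a $Q$-Wiener process.
\end{definition}

\begin{assumption}\label{ass:stochastic}
The operator $A$ generates a $C_0$-semigroup on $H_1$, and $x_0\in L^2(\Omega,\cF_0;H_1)$. The maps $f:\Theta\times H_1\times H_2\to H_1$ and $g:\Theta\times H_1\times H_2\to\cL_2^0$ are predictable in $\theta$, uniformly Lipschitz in $(x,u)$, and square integrable at $(x,u)=(0,0)$.
\end{assumption}

\begin{assumption}\label{ass:data}
The maps $\Phi:\Theta\times H_1\times H_2\to H_2$, $\lambda:\Theta\to H_2$ and $\varphi:\Theta\times K\times K\to\R$ are measurable for the products of the predictable and Borel $\sigma$-algebras. The map $\Phi$ is continuous in $(x,u)$ and $L$-Lipschitz in $x$. The function $\varphi$ is convex and lower semicontinuous in its last variable, and for some $c_\varphi\geq0$,
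\begin{equation}\label{eq:cross}
\varphi(u_1,v_2)-\varphi(u_1,v_1)+\varphi(u_2,v_1)-\varphi(u_2,v_2)\leq c_\varphi\norm{u_1-u_2}\norm{v_1-v_2}.
\end{equation}
Finally, $\gamma\in\cL(H_2,Z)$, $J$ is locally Lipschitz, and $F:H_2\to\R$ is convex and continuous.
\end{assumption}

\begin{assumption}\label{ass:garding}
Inequality \eqref{eq:garding} holds for all $\theta$, $x$ and $u_1,u_2\in K$, with a self-adjoint $\cA\in\cL(H_2)$ that is the sum of a uniformly positive operator and a compact operator. There are $u_0\in K$, $\mu>0$ and $a\in L^2_\Pred(\R)$ such that, for almost every $\theta$,
\begin{equation}\label{eq:coercive}
\Psi_{\theta,0}(u,u_0)\leq a(\theta)^2-\mu\norm{u-u_0}^2\qquad(u\in K).
\end{equation}
\end{assumption}

The essential spectrum of $\cA$ lies in $(0,\infty)$. Hence the spectral subspace $N$ of $\cA$ for $(-\infty,0]$ has finite dimension $n$. Let $P$ be the orthogonal projection onto $N$. We fix $\delta_0,c>0$ such that
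\begin{equation}\label{eq:stabilize}
\cA+cP\geq\delta_0I.
\end{equation}
In particular $\cA\geq\delta_0I$ on $N^\perp$. The case $n=0$ is that of full dominance. The last assumption is used only when $n\geq1$.

\begin{assumption}\label{ass:noise}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For almost every $t$ there is $\tau(t)<t$ such that $\Phi(t,\cdot)$, $\lambda(t,\cdot)$ and $\varphi(t,\cdot)$ are measurable for the products of $\cF_{\tau(t)}$ and the Borel $\sigma$-algebras.
\item The map $\Phi$ is G\^ateaux differentiable in $x$, and $(x,u)\mapsto D_x\Phi(\theta,x,u)h$ is continuous for each $\theta$ and $h\in H_1$.
\item For almost every $\theta$, all $x\in H_1$ and all $u,u'\in\Sol(\theta,x)$, we have $\pair{\cA v}{v}>0$ for every nonzero $v$ in the \emph{noise-free subspace}
\[
\ker\bigl(D_x\Phi(\theta,x,u)\,g(\theta,x,u')\bigr)^*.
\]
\end{enumerate}
\end{assumption}

Part (a) holds for deterministic or $\cF_0$-measurable equilibrium data, with any measurable dependence on time. It does not restrict $f$ or $g$. A load that is an It\^o process driven by $W$ is handled by appending it to the state, as in Section~\ref{sec:application}. No uniformity is required in (c).

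\begin{proposition}\label{prop:Psi}
Under Assumption~\ref{ass:data}, $\Psi$ is jointly measurable and vanishes on the diagonal. It is convex and lower semicontinuous in $v$, and upper semicontinuous in $u$.
\end{proposition}

\begin{proof}
Everything follows directly from \eqref{eq:Psi} and the properties of $J^\circ$, except the upper semicontinuity of the terms with $\varphi$. If $u_k\to u$, then \eqref{eq:cross} gives
\[
\varphi(u_k,v)-\varphi(u_k,u_k)\leq\varphi(u,v)-\varphi(u,u_k)+c_\varphi\norm{u_k-u}\norm{u_k-v}.
\]
The upper limit of the right side is at most $\varphi(u,v)-\varphi(u,u)$.
\end{proof}

\begin{remark}\label{rem:compare}
The hypotheses of \cite[Theorem~4.10]{SZH} imply Assumptions~\ref{ass:stochastic}--\ref{ass:garding} with $n=0$. Indeed, \cite[Lemma~4.1]{SZH} is \eqref{eq:garding} with $\cA=\delta I$. The reference bound $\Psi_{\theta,0}(u_0,u)\geq-a\norm{u-u_0}$ assumed there then gives
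\[
\Psi_{\theta,0}(u,u_0)\leq \frac{a^2}{2\delta}-\frac\delta2\norm{u-u_0}^2.
\]
That theorem also assumes that $\Theta$ is standard Borel for the predictable $\sigma$-algebra of a raw filtration $\{\cF_t^0\}$. Taken literally, this forces $Q=0$. The slices $(\Omega,\cF^0_0)$ and $(\Omega,\cF^0_{T-})$ would both be standard Borel, so these nested $\sigma$-algebras would coincide \cite[Corollary~15.2]{Ke}, and $W(T/2)$ would be independent of itself. We make no such assumption.
\end{remark}

\begin{example}[three coexisting equilibria]\label{ex:three}
Let all the spaces be $\R$, $Q=1$, $K=[-1,1]$, $\Phi=u-x$, $\gamma=I$, $J(z)=-z^2$ and $\lambda=\varphi=F=0$. Then $\Psi_x(u,v)=-(u+x)(v-u)$, and Assumptions~\ref{ass:data} and~\ref{ass:garding} hold with $\cA=-1$. Assumption~\ref{ass:noise} holds whenever $g$ does not vanish. Here $\Sol(x)=\{-1,-x,1\}$ for $|x|\leq1$ and $\Sol(x)=\{\operatorname{sgn}x\}$ for $|x|>1$. This multifunction has no continuous selection.
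\end{example}

\section{Construction of the equilibrium feedback and the coupled mild solution}\label{sec:main}

Assumptions~\ref{ass:stochastic}--\ref{ass:garding} are in force until Subsection~\ref{sec:sharp}. We first reduce the frozen inequality to $n$ equations in $n$ unknowns. We then describe a class of sets that the state avoids, and select an equilibrium that can jump only on such sets. The main theorem follows by approximation.

\subsection{Finite-dimensional reduction of the frozen VHVI}

\begin{lemma}\label{lem:V}
For each $(\theta,x,\eta)\in\Theta\times H_1\times N$ there is exactly one $u=V(\theta,x,\eta)\in K$ such that
\begin{equation}\label{eq:V}
\Psi_{\theta,x}(u,v)+c\pair{Pu-\eta}{v-u}\geq0\qquad(v\in K).
\end{equation}
The map $V$ is uniformly Lipschitz in $(x,\eta)$ and $\Pred$-measurable in $\theta$. Under Assumption~\ref{ass:noise}(a), $V(t,\cdot,x,\eta)$ is $\cF_{\tau(t)}$-measurable for almost every $t$ and all $(x,\eta)$.
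\end{lemma}

\begin{proof}
Let $B(u,v)$ be the left side of \eqref{eq:V}. Theorem~\ref{thm:BO} applies to $B$ by Proposition~\ref{prop:Psi}, \eqref{eq:garding} and \eqref{eq:stabilize}. Define
\begin{equation}\label{eq:G}
G(\theta,x,\eta)=\eta-PV(\theta,x,\eta).
\end{equation}
For two points $(x_i,\eta_i)$ put $u_i=V(x_i,\eta_i)$, $v=u_1-u_2$, $\Delta x=x_1-x_2$, $\Delta\eta=\eta_1-\eta_2$, and
\[
\Delta G=G(x_1,\eta_1)-G(x_2,\eta_2),\qquad\Delta\Phi=\Phi(x_1,u_2)-\Phi(x_2,u_2).
\]
Adding the two inequalities \eqref{eq:V} gives $\Psi_{x_1}(u_1,u_2)+\Psi_{x_2}(u_2,u_1)\geq-c\pair{\Delta G}{v}$. Since $\Psi_{x_2}(u_2,u_1)=\Psi_{x_1}(u_2,u_1)-\pair{\Delta\Phi}{v}$, inequality \eqref{eq:garding} yields
\begin{equation}\label{eq:basic}
\pair{\cA v}{v}\leq\pair{c\Delta G-\Delta\Phi}{v},\qquad\text{where }\Delta G=\Delta\eta-Pv.
\end{equation}
By \eqref{eq:stabilize}, $\delta_0\norm v\leq c\norm{\Delta\eta}+L\norm{\Delta x}$.

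Now fix $(x,\eta)$. Lemma~\ref{lem:selection} gives $\Pred$-measurable $v_k:\Theta\to K$ such that the points $(v_k(\theta),\varphi(\theta,u_0,v_k(\theta)))$ are dense in the graph of $\varphi(\theta,u_0,\cdot)$. By \eqref{eq:cross}, $\varphi(u,\cdot)-\varphi(u_0,\cdot)$ is Lipschitz, so $B(u,\cdot)-\varphi(u_0,\cdot)$ is continuous for every $u$. It therefore suffices to test \eqref{eq:V} with the $v_k(\theta)$. Thus $V(\cdot,x,\eta)$ has a measurable graph, and it is measurable by Lemma~\ref{lem:selection}. The same argument on $(\Omega,\cF_{\tau(t)},\Pp)$ proves the last assertion.
\end{proof}

We put $Y(\theta,x)=\{\eta\in N:G(\theta,x,\eta)=0\}$ and
\[
\hat f(\theta,x,\eta)=f(\theta,x,V(\theta,x,\eta)),\qquad\hat g(\theta,x,\eta)=g(\theta,x,V(\theta,x,\eta)).
\]
These coefficients are uniformly Lipschitz in $(x,\eta)$. Let $\alpha=1+|a|+\norm{f(\cdot,0,0)}+\norm{g(\cdot,0,0)}$, which is square integrable.

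\begin{lemma}\label{lem:degree}
There is a constant $C$ such that the following hold for almost every $\theta$ and all $x$.
\begin{enumerate}[label=(\roman*)]
\item $\Sol(\theta,x)=\{V(\theta,x,\eta):\eta\in Y(\theta,x)\}$.
\item For all $\eta$, the norms of $V$, $\hat f$ and $\hat g$ at $(\theta,x,\eta)$ are at most $C(\alpha+\norm x+\norm\eta)$. For $\eta\in Y(\theta,x)$ we have $\norm\eta\leq C(\alpha+\norm x)$.
\item The set $Y(\theta,x)$ is nonempty, compact and upper semicontinuous in $x$. If $n\geq1$, then $G(\theta,x,\cdot)$ has Brouwer degree $1$ on all large balls.
\end{enumerate}
\end{lemma}

\begin{proof}
If $G(x,\eta)=0$, the added term in \eqref{eq:V} vanishes. Conversely, $u\in\Sol(x)$ implies $u=V(x,Pu)$. This proves (i).

Suppose that $\eta=(1-s)Pu_0+sPV(x,\eta)$ with $s\in[0,1]$, and put $w=V(x,\eta)-u_0$. Testing \eqref{eq:V} with $u_0$ and using \eqref{eq:coercive}, we get
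\[
0\leq a^2-\mu\norm w^2+L\norm x\norm w-c(1-s)\norm{Pw}^2.
\]
Hence $\norm w+\norm\eta\leq C(\alpha+\norm x)$. The cases $s=0$ and $s=1$, with Lemma~\ref{lem:V}, give (ii). The bound for all $s$ shows that on large balls $G(x,\cdot)$ has the same degree as $\eta\mapsto\eta-Pu_0$. Finally, $Y(\theta,\cdot)$ is locally bounded and has a closed graph.
\end{proof}

\subsection{Sets avoided by a mild It\^o process}

From now until Theorem~\ref{thm:main}, we suppose that $n\geq1$ and that Assumption~\ref{ass:noise} holds. Let $\Sph$ be the unit sphere of $N$. A \emph{test triple} $(O,E,\kappa)$ consists of an open ball $O\subset H_1$ with center in $\cH$ and rational radius, an operator $E$ from a fixed countable dense subset of $\cL(N,H_1)$, and a rational $\kappa>0$.

\begin{definition}\label{def:transversal}
A Lipschitz map $\Gamma:H_1\times\Sph\to N$ is \emph{expanding} for $(O,E,\kappa)$ if, for all $x_1,x_2\in O$, $e\in\Sph$ and $z\in N$,
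\begin{equation}\label{eq:expanding}
\norm{x_1-x_2-Ez}<\kappa\norm z\quad\Longrightarrow\quad\norm{\Gamma(x_1,e)-\Gamma(x_2,e)}\geq\kappa\norm z.
\end{equation}
An operator $\sigma\in\cL_2(\cU,H_1)$ \emph{reaches} $(E,\kappa)$ if $\norm{\sigma R-E}_{\cL(N,H_1)}<\kappa$ for some $R\in\cL(N,\cU)$. The map $\Gamma$ is \emph{transversal to $\sigma$ at $x$} if both properties hold for some test triple with $x\in O$.
\end{definition}

The operators that reach $(E,\kappa)$ form an open set, and \eqref{eq:expanding} can be checked on countable dense sets. So if $\Gamma$ depends measurably on a parameter, transversality is a measurable condition on the parameter, $x$ and $\sigma$. Since $N$ has finite dimension, transversality to $\sigma$ implies transversality to every operator whose range has a closure containing the range of $\sigma$.

The relation $\Gamma(x,e)=0$ consists of $n$ equations with $n-1$ free parameters, so it should confine $x$ to a thin set. The next result makes this precise.

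\begin{proposition}\label{prop:avoid}
Let $X$ be given by \eqref{eq:mildprocess} on any stochastic basis. Almost every $t\in(0,T]$ has the following property. Let $\tau<t$ and $\ell>0$, and let $\Gamma:\Omega\times H_1\times\Sph\to N$ be $\cF_\tau$-measurable in $\omega$ and $\ell$-Lipschitz in $x$ and in $e$. Then
\[
\Pp\bigl\{\Gamma(X(t),e)=0\text{ for some }e\in\Sph,\text{ and }\Gamma\text{ is transversal to }\sigma(t)\text{ at }X(t)\bigr\}=0.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Gaussian approximation.} By Lebesgue's differentiation theorem, almost every $t$ satisfies $\E\norm{\sigma(t)}^2<\infty$ and $h^{-1}\int_{t-h}^t\E\norm{\sigma(s)-\sigma(t)}^2ds\to0$ as $h\downarrow0$. Fix such a $t$. For $0<\rho<\sqrt{t-\tau}$ put
\[
\sigma_\rho=\E[\sigma(t)\mid\cF_{t-\rho^2}],\qquad\bar X_\rho=S(\rho^2)X(t-\rho^2),\qquad X_\rho=\bar X_\rho+\int_{t-\rho^2}^t\sigma_\rho\,dW'.
\]
Since $\sigma$ is predictable, $\sigma(t)$ is $\cF_{t-}$-measurable, and so $\sigma_\rho\to\sigma(t)$ in $L^2$. Write
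\[
S(t-s)\sigma(s)-\sigma_\rho=S(t-s)(\sigma(s)-\sigma(t))+(S(t-s)-I)\sigma(t)+(\sigma(t)-\sigma_\rho).
\]
The It\^o isometry, together with the Cauchy--Schwarz inequality for the drift, gives
\begin{equation}\label{eq:onestep}
\E\norm{X(t)-X_\rho}^2=o(\rho^2).
\end{equation}
From now on we write $X$ for $X(t)$.

By countability, it suffices to fix a test triple and $R\in\cL(N,\cU)$ and to show that
\[
\Omega_0=\bigl\{\Gamma\text{ is expanding},\ X\in O,\ \norm{\sigma(t)R-E}<\kappa,\ \min_e\norm{\Gamma(X,e)}=0\bigr\}
\]
is null. Suppose that $p=\Pp(\Omega_0)>0$. Then $R$ is injective: if $Rz=0$ with $z\neq0$, then $\norm{Ez}<\kappa\norm z$, which contradicts \eqref{eq:expanding} for $x_1=x_2$.

Let $\pi$ be the uniform probability on $\Sph$ and put $w(x,r)=\pi\{e:\norm{\Gamma(x,e)}\leq r\}$. Since $\Gamma$ is Lipschitz in $e$, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:lower}
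w(X,r)\geq c_0r^{n-1}\qquad\text{on }\Omega_0,\quad0<r\leq1.
\end{equation}

\emph{Step 2: decay at one scale.} Fix $k,m\geq2$ and put
\[
B_\rho=\bigl\{\Gamma\text{ is expanding},\ \norm{\sigma_\rho R-E}<\kappa,\ X_\rho\in O,\ \ell\norm{X_\rho-\bar X_\rho}\leq m\rho\bigr\}.
\]
Split the Wiener increment along the range of $R$ and its orthogonal complement. This gives $X_\rho=X'_\rho+\rho\sigma_\rho R\zeta$, where $\zeta$ is a nondegenerate Gaussian vector in $N$. Its law does not depend on $\rho$, and it is independent of the $\sigma$-algebra generated by $\cF_{t-\rho^2}$ and $X'_\rho$.

Condition on that $\sigma$-algebra and fix $e$. Suppose that two values $\zeta_1,\zeta_2$ both produce the event $B_\rho\cap\{\norm{\Gamma(X_\rho,e)}\leq2\rho/k\}$. Then \eqref{eq:expanding} with $z=\rho(\zeta_1-\zeta_2)$ gives $\norm{\zeta_1-\zeta_2}\leq4/(\kappa k)$. Hence this event has conditional probability at most $C_0k^{-n}$, where $C_0$ depends only on $R$, $\kappa$ and $n$. Moreover, the event can occur only if $\norm{\Gamma(\bar X_\rho,e)}\leq(m+2)\rho$. Integrating over $e$, we obtain
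\[
\E\bigl[1_{B_\rho}w(X_\rho,2\rho/k)\mid\cF_{t-\rho^2}\bigr]\leq C_0k^{-n}w(\bar X_\rho,(m+2)\rho).
\]
By the conditional Markov inequality, outside an event of probability at most $C_0k^{-1/2}$,
\[
1_{B_\rho}w(X_\rho,2\rho/k)\leq k^{-n+1/2}w(\bar X_\rho,(m+2)\rho).
\]

Put $d=2m+3$. On $B_\rho\cap\{\ell\norm{X-X_\rho}\leq\rho/k\}$ we have
\[
w(X,\rho/k)\leq w(X_\rho,2\rho/k),\qquad w(\bar X_\rho,(m+2)\rho)\leq w(X,d\rho).
\]
Now use \eqref{eq:onestep}, the convergence $\sigma_\rho\to\sigma(t)$, and Chebyshev's inequality for $X_\rho-\bar X_\rho$. The events $A_\rho=\{w(X,\rho/k)\leq k^{-n+1/2}w(X,d\rho)\}$ then satisfy
\begin{equation}\label{eq:good}
\liminf_{\rho\to0}\Pp(\Omega_0\cap A_\rho)\geq p-C_0k^{-1/2}-\ell^2m^{-2}\E\norm{\sigma(t)}^2.
\end{equation}

\emph{Step 3: counting scales.} Let $r_j=(dk)^{-j}$. We always have $w(X,r_{j+1})\leq w(X,r_j)\leq1$, and on $A_{r_j/d}$ the first inequality gains the factor $k^{-n+1/2}$. By \eqref{eq:lower} at $r=r_i$,
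\[
(n-\tfrac12)\log k\sum_{j=0}^{i-1}1_{A_{r_j/d}}\leq(n-1)\,i\log(dk)-\log c_0\qquad\text{on }\Omega_0.
\]
Integrate over $\Omega_0$, divide by $i$, and let $i\to\infty$. With \eqref{eq:good} this gives
\[
p-C_0k^{-1/2}-\ell^2m^{-2}\E\norm{\sigma(t)}^2\leq p\,\frac{(n-1)\log(dk)}{(n-\frac12)\log k}.
\]
Letting $k\to\infty$ and then $m\to\infty$, we find $p\leq p(n-1)/(n-\frac12)$, a contradiction.
\end{proof}

\subsection{Selection of the equilibrium feedback}

The following lemma converts Assumption~\ref{ass:noise}(c) into an inequality on all of $H_2$.

\begin{lemma}\label{lem:projection}
Let $0<\varepsilon<\delta_0$ and $\cA_-=(\varepsilon I-\cA)|_N$. Let $\cM\subset H_2$ be a closed subspace on which $\pair{\cA v}{v}\geq\varepsilon\norm v^2$. Then there is $\Lambda\in\cL(N,\cM^\perp)$ such that $P\Lambda=2\cA_-$ and
\[
\pair{\cA v}{v}+\pair{\Lambda Pv}{v}\geq\varepsilon\norm v^2\qquad(v\in H_2).
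\]
\end{lemma}

\begin{proof}
Write $v=z+y$ with $z\in N$ and $y\in N^\perp$. The formulas $|z|_-^2=\pair{\cA_-z}{z}$ and $|y|_+^2=\pair{(\cA-\varepsilon I)y}{y}$ define equivalent Hilbert norms on $N$ and $N^\perp$, and $\pair{(\cA-\varepsilon I)v}{v}=|y|_+^2-|z|_-^2$. On $\cM$ we have $|z|_-\leq|y|_+$, so there $z=\cT y$ for a linear contraction $\cT$ defined on $(I-P)\cM$. Extend $\cT$ to a contraction $N^\perp\to N$ for these norms.

Define $\Lambda$ by $\pair{\Lambda z'}{v}=2\pair{\cA_-z'}{z-\cT y}$. Its range is orthogonal to $\cM$, and $P\Lambda=2\cA_-$. Finally,
\[
\pair{(\cA-\varepsilon I)v}{v}+\pair{\Lambda z}{v}=|y|_+^2-|\cT y|_-^2+|z-\cT y|_-^2\geq0.\qedhere
\]
\end{proof}

Let $(\bar x_j,\bar\eta_j,\Xi_j,r_j)_{j\geq1}$ be dense in $H_1\times N\times\cL(H_1,N)\times(0,\infty)$. Define the open \emph{cells}
\[
\cC_j=\bigl\{(x,\eta):\norm{\eta-\bar\eta_j-\Xi_j(x-\bar x_j)}<r_j(r_j-\norm{x-\bar x_j})\bigr\}
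\]
and the Lipschitz maps
\[
\vartheta_j(x,e)=\bar\eta_j+\Xi_j(x-\bar x_j)+r_j(r_j-\norm{x-\bar x_j})_+\,e,\qquad\Gamma_j(\theta,x,e)=G(\theta,x,\vartheta_j(x,e)).
\]
Every point of $\partial\cC_j$ has the form $(x,\vartheta_j(x,e))$ with $\norm{x-\bar x_j}\leq r_j$ and $e\in\Sph$.

We call $j$ \emph{admissible at $\theta$} if $\Gamma_j(\theta,\cdot,\cdot)$ is transversal to $\hat g(\theta,x,\eta')$ at $x$ whenever $\norm{x-\bar x_j}\leq r_j$ and $\eta'\in Y(\theta,x)$. The set of $\theta$ at which this fails is the projection of a measurable set of triples $(\theta,x,\eta')$. It belongs to $\Pred$ by Lemma~\ref{lem:selection}.

\begin{lemma}\label{lem:base}
For almost every $\theta$, each zero $(x^*,\eta^*)$ of $G(\theta,\cdot,\cdot)$ lies in admissible cells of arbitrarily small diameter.
\end{lemma}

\begin{proof}
Put $u^*=V(x^*,\eta^*)$ and $\Phi'=D_x\Phi(x^*,u^*)$. For $\eta'\in Y(x^*)$ let $\cM(\eta')=\ker(\Phi'\hat g(x^*,\eta'))^*$.

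\emph{Step 1.} There is $\varepsilon\in(0,\delta_0)$ such that $\pair{\cA v}{v}\geq\varepsilon\norm v^2$ on every $\cM(\eta')$. Otherwise there are unit vectors $v_i\in\cM(\eta_i')$ with $\limsup\pair{\cA v_i}{v_i}\leq0$. We may assume that $\eta_i'\to\eta'\in Y(x^*)$ and $v_i\rightharpoonup v$, so that $v\in\cM(\eta')$. By \eqref{eq:stabilize} and the compactness of $P$, the quadratic form of $\cA$ is weakly sequentially lower semicontinuous. Thus $\pair{\cA v}{v}\leq0$, and Assumption~\ref{ass:noise}(c) gives $v=0$. Then $Pv_i\to0$, and \eqref{eq:stabilize} gives $\liminf\pair{\cA v_i}{v_i}\geq\delta_0$, a contradiction.

With this $\varepsilon$, put $\Xi=\frac12\cA_-^{-1}P\Phi'$. This operator does not depend on $\eta'$.

\emph{Step 2.} Fix $\eta'\in Y(x^*)$ and take $\Lambda$ from Lemma~\ref{lem:projection} for $\cM(\eta')$. In the notation of \eqref{eq:basic},
\[
\varepsilon\norm v\leq\norm{c\Delta G-\Delta\Phi+\Lambda Pv}.
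\]
For any $z\in N$ we have $Pv=z+(\Delta\eta-z)-\Delta G$, and hence $\norm z\leq\norm v+\norm{\Delta\eta-z}+\norm{\Delta G}$. Combining these relations, we find $C_\Lambda\geq1$ such that
\begin{equation}\label{eq:inverse}
\norm z\leq C_\Lambda\bigl(\norm{\Delta G}+\norm{\Delta\eta-z}+\norm{\Delta\Phi-\Lambda z}\bigr).
\end{equation}

Let $\beta=1/(8C_\Lambda)$, and choose a rational $\kappa\in(0,4\beta)$ with $(L+\norm\Xi)\kappa<\beta$. The range of $\Lambda$ lies in the closure of the range of $\Phi'\hat g(x^*,\eta')$. Hence $\Lambda$ is a limit of operators $\Phi'\hat g(x^*,\eta')R$. Since $\frac12\cA_-^{-1}P\Lambda=I$, we can choose $E$ in our countable dense set such that $\hat g(x^*,\eta')$ reaches $(E,\kappa)$ and
\[
\norm{\Phi'E-\Lambda}+\norm{\Xi E-I}<\beta.
\]

We claim that if the ball $O\ni x^*$ and the number $\bar r>0$ are small enough, then $\Gamma_j$ is expanding for $(O,E,\kappa)$ whenever
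\begin{equation}\label{eq:smallcell}
(x^*,\eta^*)\in\cC_j,\qquad r_j+\norm{\Xi_j-\Xi}<\bar r.
\end{equation}
Let $x_1,x_2\in O$, $\norm{\Delta x-Ez}<\kappa\norm z$ and $\eta_i=\vartheta_j(x_i,e)$. Then $\norm{\Delta\eta-\Xi\Delta x}\leq\bar r\norm{\Delta x}$. Comparing $x_1$ with $x_2+Ez$, we get
\begin{align*}
\norm{\Delta\eta-z}&\leq\bigl(\norm{\Xi E-I}+\norm\Xi\kappa+\bar r(\norm E+\kappa)\bigr)\norm z,\\
\norm{\Delta\Phi-\Lambda z}&\leq\Bigl(\norm{\Phi'E-\Lambda}+L\kappa+\sup_{0\leq s\leq1}\norm{(D_x\Phi(x_2+sEz,u_2)-\Phi')E}\Bigr)\norm z.
\end{align*}
Also $\norm{\Xi\Delta x-z}\leq2\beta\norm z$, so $\norm z\leq2\norm\Xi\diam O$. As $\diam O$ and $\bar r$ tend to zero, $x_2+sEz\to x^*$, $\eta_2\to\eta^*$ and $u_2\to u^*$, uniformly in all the choices. By Assumption~\ref{ass:noise}(b) and $\dim N<\infty$, the last term in each bracket is then less than $\beta$. The two bounds add up to at most $4\beta\norm z$, and \eqref{eq:inverse} gives $\norm{\Delta G}\geq4\beta\norm z\geq\kappa\norm z$. This proves the claim.

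\emph{Step 3.} The set of $(x,\eta)$ such that $x\in O$ and $\hat g(x,\eta)$ reaches $(E,\kappa)$ is an open neighborhood of $(x^*,\eta')$. Finitely many of these neighborhoods cover $\{x^*\}\times Y(x^*)$. By upper semicontinuity they also cover $\{x\}\times Y(x)$ for $x$ near $x^*$. Hence, for small $\bar r$, every $j$ satisfying \eqref{eq:smallcell} is admissible. Such $j$ exist by density, and $\diam\cC_j\to0$ as $\bar r\to0$.
\end{proof}

Define the exceptional set
\[
\cE(\theta)=\{x:(x,\eta)\in\partial\cC_j\text{ for some }\eta\in Y(\theta,x)\text{ and some }j\text{ admissible at }\theta\}.
\]

\begin{theorem}\label{thm:selection}
There is a map $\chi:\Theta\times H_1\to N$, $\Pred$-measurable in $\theta$ for each $x$, such that for almost every $\theta$ we have $\chi(\theta,x)\in Y(\theta,x)$ for all $x$, and $\chi(\theta,\cdot)$ is continuous at every point outside $\cE(\theta)$.
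\end{theorem}

\begin{proof}
Discard the null set of $\theta$ where Lemma~\ref{lem:degree} or Lemma~\ref{lem:base} fails. The \emph{index} of a relatively open and closed subset of $Y(x)$ is the degree of $G(x,\cdot)$ on a small neighborhood of it. The index is additive, the empty set has index $0$, and $Y(x)$ has index $1$.

Put $Y_0(x)=Y(x)$. If $j$ is not admissible, or if $\{x\}\times Y(x)$ meets $\partial\cC_j$, put $Y_j(x)=Y_{j-1}(x)$. Otherwise $Y_{j-1}(x)$ splits into two relatively open and closed parts, according to whether $(x,\eta)\in\cC_j$. Let $Y_j(x)$ be the inner part if its index is nonzero, and the outer part otherwise. All these sets have nonzero index, so they form a decreasing sequence of nonempty compact sets.

Fix $x$. Then $Y_j(\theta,x)=Y(\theta,x)\cap O_j(\theta)$, where $O_j(\theta)$ belongs to a finite list of open subsets of $N$. The map $\theta\mapsto G(\theta,x,\cdot)\in C(N;N)$ is measurable. The degree on a fixed bounded open set is a locally constant function on an open subset of $C(N;N)$, and the indices above are limits of such degrees. By induction, $O_j(\theta)$ depends measurably on $\theta$. Lemma~\ref{lem:selection} gives a measurable selection $\chi(\cdot,x)$ of $\bigcap_jY_j(\cdot,x)$.

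Now let $x^*\notin\cE(\theta)$, and let $\cC_m$ be an admissible cell containing $(x^*,\chi(x^*))$. Partition $Y(x^*)$ into finitely many compact pieces, according to which admissible cells $\cC_j$, $j\leq m$, contain $(x^*,\eta)$. Choose bounded open neighborhoods $N_i$ of the pieces, with disjoint closures, and a ball $B$ around $x^*$. We can arrange that each $B\times N_i$ lies either inside $\cC_j$ or outside its closure, for each admissible $j\leq m$. Shrinking $B$, we also have $Y(x)\subset\bigcup_iN_i$ for $x\in B$.

The degree of $G(x,\cdot)$ on each $N_i$ is then constant for $x\in B$. So the first $m$ steps of the construction retain the same sets $N_i$ for all $x\in B$. It follows that $(x,\chi(x))\in\cC_m$ for $x\in B$. By Lemma~\ref{lem:base}, $\cC_m$ can be taken arbitrarily small, which proves continuity at $x^*$.
\end{proof}

\subsection{Approximation and solvability of the coupled system}

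After a change on a null set, $\alpha$, $V$ and the maps $\chi(\cdot,y)$, $y\in\cH$, are predictable in $\theta$. Let $p_k:H_1\to\cH$ be Borel with $\norm{p_k(x)-x}\leq1/k$. Put $x_k(t)=0$ for $t<0$ and define, for $t\geq0$,
\begin{equation}\label{eq:scheme}
\begin{aligned}
\eta_k(t)&=\chi\bigl(t,p_k(x_k(t-1/k))\bigr),\qquad f_k=\hat f(\cdot,x_k,\eta_k),\qquad g_k=\hat g(\cdot,x_k,\eta_k),\\
x_k(t)&=S(t)x_0+\int_0^tS(t-s)f_k(s)\,ds+\int_0^tS(t-s)g_k(s)\,dW(s).
\end{aligned}
\end{equation}
Lemmas~\ref{lem:lipschitz} and~\ref{lem:degree} solve this scheme successively on intervals of length $1/k$. Put $M_k=\int_0^\cdot g_k\,dW$ and $\nu_k=dt\,\delta_{\eta_k(t)}(d\eta)$.

\begin{lemma}\label{lem:tight}
The sequence $(x_k,M_k,\nu_k)$ is tight in $\cW=L^2(0,T;H_1)\times C([0,T];H_1)\times\cV$. The functions $\norm{x_k}^2+\norm{\eta_k}^2$ are uniformly integrable on $\Theta$, and the variables $\sup_t\norm{M_k(t)}^2$ are uniformly integrable on $\Omega$.
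\end{lemma}

\begin{proof}
\emph{Step 1: uniform integrability.} By Lemma~\ref{lem:degree}, we can write $f_k=\varrho_kb_k$ and $g_k=\varrho_k\sigma_k$ with predictable $b_k,\sigma_k$ of norm at most $1$ and
\[
\varrho_k(t)=C\bigl(\alpha(t)+\norm{x_k(t)}+\norm{x_k(t-1/k)}\bigr).
\]
With $b_k,\sigma_k$ held fixed, $x_k$ thus solves a delay equation whose Lipschitz constant does not depend on $k$. Let $x_k^m$ solve the same equation with $\alpha\wedge m$ and $x_01_{\{\norm{x_0}\leq m\}}$ in place of $\alpha$ and $x_0$. Estimate \eqref{eq:moment} and Gronwall's lemma give $\sup_{k,t}\E\norm{x_k^m(t)}^4<\infty$ and
\[
\sup_{k,t}\E\norm{x_k(t)-x_k^m(t)}^2\leq C\,\E\Bigl[\norm{x_0}^21_{\{\norm{x_0}>m\}}+\int_0^T(\alpha-m)_+^2\,dt\Bigr].
\]
The right side tends to $0$ as $m\to\infty$. So $\norm{x_k}^2$ is uniformly integrable, and by Lemma~\ref{lem:degree}(ii) so is $\norm{\eta_k}^2$.

\emph{Step 2: almost finite families.} Call a family in $L^2_\Pred(H)$ \emph{almost finite} if for each $\varepsilon>0$ there is a finite subset of $H$ such that every member is within $L^2$-distance $\varepsilon$ of a predictable process with values in that subset. A single process is almost finite. So is $(\eta_k)$, by Step~1 and $\dim N<\infty$. The property is preserved by forming pairs and by uniform $L^2$-approximation. It is also preserved by $X\mapsto h(\cdot,X)$ if $h$ is predictable, uniformly Lipschitz and square integrable at $0$. Indeed, for $X$ with values in a fixed finite set, only finitely many processes $h(\cdot,y)$ need to be approximated.

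Let $b$ and $\sigma$ range over almost finite families. We claim that:
\begin{itemize}
\item the integrals $\int_0^\cdot\sigma\,dW$ are tight in $C([0,T];H_1)$ and have uniformly integrable squared suprema;
\item the processes \eqref{eq:mildprocess} with $W'=W$ are almost finite, and tight in $L^2(0,T;H_1)$.
\end{itemize}
The fixed term $S(\cdot)x_0$ can be ignored. All these conclusions are preserved by uniform approximation in mean square; for tightness see \cite[Lemma~3.1]{JKR}. By \eqref{eq:moment} and Doob's inequality, we may therefore assume that $b,\sigma$ are uniformly bounded, and that the values of $b$ and the ranges of $\sigma$ lie in one finite-dimensional subspace of $D(A)$.

Then $\int_0^\cdot\sigma\,dW$ and $I=\int_0^\cdot b\,ds+\int_0^\cdot\sigma\,dW$ are tight by Kolmogorov's criterion, and their suprema are bounded in $L^4$. Differentiating \eqref{eq:integrated} shows that the convolution equals $I(t)+\int_0^tS(t-s)AI(s)\,ds$. So it too is tight in $C([0,T];H_1)$, with supremum bounded in $L^4$. The values of a compact set of paths form a compact set, and the claim follows.

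\emph{Step 3.} Freeze $\eta_k$ in the second line of \eqref{eq:scheme} and run the Picard iteration from $0$. By Step~2, for each $i$ the $i$th iterates form an almost finite family as $k$ varies. By Lemma~\ref{lem:lipschitz} they converge to $x_k$ uniformly in $k$. Hence $(x_k)$, $(f_k)$ and $(g_k)$ are almost finite, and Step~2 gives the assertions about $x_k$ and $M_k$. Finally, $(\nu_k)$ is tight because $\E\int_0^T\norm{\eta_k}^2dt$ is bounded.
\end{proof}

Apply Lemma~\ref{lem:stable} to $(x_k,M_k,\nu_k)$, and let $(x,M,\nu)$ be the coordinates on $\cW$. Let $\{\bar\cF_t\}$ be the usual $\bar\Pp$-augmentation of the filtration generated by $\cF_t$ and the restrictions of the coordinates to $[0,t]$. Differentiation from the left in time gives a predictable representative of $x$ and a predictable kernel $\nu_t$ with $\nu=dt\,\nu_t(d\eta)$. For a function $\psi(\theta,x,\eta)$ write
\[
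[\psi](t)=\int_N\psi(t,\omega,x(t),\eta)\,\nu_t(d\eta).
\]

\begin{proposition}\label{prop:relaxed}
This basis is an extension of the original one, and $\bar\E\int_0^T[\norm x^2+\norm\eta^2]\,dt<\infty$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $M$ is a continuous square-integrable martingale starting at $0$. For $h\in H_1$, the martingale $M^h=\pair{M}{h}$ has quadratic variation $\int_0^\cdot[\norm{\hat g^*h}^2]\,ds$ and covariation $\int_0^\cdot[\pair{\hat gw_i}{h}]\,ds$ with $\beta_i$.
\item The process $x$ satisfies \eqref{eq:integrated} with $I=\int_0^\cdot[\hat f]\,ds+M$.
\item Almost everywhere, $\nu_t$ is supported in $Y(\theta,x(t))$, and $\nu_t=\delta_{\chi(\theta,x(t))}$ if $x(t)\notin\cE(\theta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\psi$ is bounded, predictable in $\theta$ and uniformly Lipschitz in $(x,\eta)$, then $\int_0^t[\psi]\,ds$ is a bounded Carath\'eodory function on $\Omega\times\cW$. Truncation and monotone convergence give the moment bound, and also $\bar\E\sup_t\norm{M(t)}^2<\infty$.

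Each integrand $\psi$ used below is bounded by a multiple of $(\alpha+\norm x+\norm\eta)^2$. It becomes bounded and uniformly Lipschitz after multiplication by the cutoff $1\wedge(m-\alpha-\norm x-\norm\eta)_+$. By Lemma~\ref{lem:tight}, the resulting $L^1$ error tends to $0$ as $m\to\infty$, uniformly in $k$ and under $\bar\Pp$. Terms involving $M$, $W$ or $x_0$ are truncated in the same way. Hence Lemma~\ref{lem:stable} applies to all the expectations in this proof.

Let $s<t$. Consider test functions that are products of a bounded $\cF_s$-measurable variable and a bounded continuous function of the restrictions of the coordinates to $[0,s]$. Along the approximating sequence, they are orthogonal to the increments over $[s,t]$ of
\[
\beta_i,\quad\beta_i\beta_j-\delta_{ij}t,\quad M^h,\quad(M^h)^2-\int_0^\cdot[\norm{\hat g^*h}^2]\,dr,\quad M^h\beta_i-\int_0^\cdot[\pair{\hat gw_i}{h}]\,dr.
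\]
The same is therefore true under $\bar\Pp$. These continuous processes are thus martingales, also for the augmented filtration. This proves (i), and L\'evy's theorem shows that $W$ remains a $Q$-Wiener process.

For (ii), pair the difference of the two sides of \eqref{eq:integrated} with $h\in H_1$. The drift contributes $\int_0^t[\psi]\,dr$ with $\psi(r,\cdot)=\pair{\hat f(r,\cdot)}{\int_r^tS(t-s)^*h\,ds}$. The absolute value of the difference vanishes along the sequence, so its expectation under $\bar\Pp$ is zero.

For (iii), take
\[
\psi(\theta,x,\eta)=1\wedge\inf_{y\in\cH}\bigl(\norm{x-y}+\norm{\eta-\chi(\theta,y)}\bigr).
\]
Then $\psi(t,x_k(t),\eta_k(t))\leq\norm{x_k(t)-x_k(t-1/k)}+1/k$. Translations converge uniformly on compact subsets of $L^2(0,T;H_1)$, so tightness gives $\bar\E\int_0^T[\psi]\,dt=0$. Hence, almost everywhere, each point of the support of $\nu_t$ is a limit of values $\chi(\theta,y_i)$ with $y_i\to x(t)$. The continuity of $G$ and Theorem~\ref{thm:selection} give (iii).
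\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:stochastic}, \ref{ass:data} and~\ref{ass:garding} hold.
\begin{enumerate}[label=(\roman*)]
\item If $n=0$, system \eqref{eq:system} has a unique mild solution on the given stochastic basis.
\item If $n\geq1$ and Assumption~\ref{ass:noise} holds, system \eqref{eq:system} has a martingale mild solution.
\end{enumerate}
In both cases the solution obtained satisfies $u(t)=U(t,\omega,x(t))$ almost everywhere, where $U$ is a selection of $\Sol$ that does not depend on $A$, $f$ or $x_0$.
\end{theorem}

\begin{proof}
(i) Here $N=\{0\}$, and $\Sol(\theta,x)$ consists of the single point $U(\theta,x)=V(\theta,x,0)$. By Lemmas~\ref{lem:V} and~\ref{lem:degree}, the coefficients $\hat f(\cdot,\cdot,0)$ and $\hat g(\cdot,\cdot,0)$ satisfy the hypotheses of Lemma~\ref{lem:lipschitz}, and $U(\cdot,x)\in L^2_\Pred(H_2)$ for $x\in L^2_\Pred(H_1)$. This gives existence and uniqueness.

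(ii) We work on the basis of Proposition~\ref{prop:relaxed} and first show that $x(t)\notin\cE(\theta)$ almost everywhere. Put $\sigma=[\hat g\hat g^*]^{1/2}$. On a further product extension, $M=\int_0^\cdot\sigma\,dW'$. By Proposition~\ref{prop:relaxed}(ii), $x$ agrees almost everywhere with the process \eqref{eq:mildprocess} for this $\sigma$ and $b=[\hat f]$.

Consider a point at which Proposition~\ref{prop:relaxed}(iii) holds, and take $\eta'$ in the support of $\nu_t$. Then $\eta'\in Y(\theta,x(t))$. If $\sigma(t)h=0$, then $[\norm{\hat g^*h}^2](t)=0$, and so $\hat g(\theta,x(t),\eta')^*h=0$ by continuity. Hence the closure of the range of $\sigma(t)$ contains the range of $\hat g(\theta,x(t),\eta')$.

Suppose that $x(t)\in\cE(\theta)$ at this point. Then there are an admissible $j$ and $e\in\Sph$ with $\norm{x(t)-\bar x_j}\leq r_j$ and $\Gamma_j(\theta,x(t),e)=0$. By admissibility, $\Gamma_j(\theta,\cdot,\cdot)$ is transversal to $\hat g(\theta,x(t),\eta')$ at $x(t)$, and therefore to $\sigma(t)$. By Lemma~\ref{lem:V}, $\Gamma_j(t,\cdot)$ is $\cF_{\tau(t)}$-measurable and has a deterministic Lipschitz constant. Proposition~\ref{prop:avoid} shows that, for almost every $t$ and every $j$, this situation has probability zero.

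Thus $\nu_t=\delta_{\eta(t)}$ almost everywhere, with $\eta(t)=\chi(\theta,x(t))$. The process $\eta$ is predictable and square integrable, being the barycenter of $\nu_t$. By Proposition~\ref{prop:relaxed}(i), the martingale $\pair{M-\int_0^\cdot\hat g(s,x,\eta)\,dW}{h}$ has quadratic variation
\[
\int_0^\cdot\Bigl(\norm{\hat g^*h}^2-2\sum_i\pair{\hat gw_i}{h}^2+\norm{\hat g^*h}^2\Bigr)ds=0.
\]
So $M=\int_0^\cdot\hat g(s,x,\eta)\,dW$. By Proposition~\ref{prop:relaxed}(ii), $x$ agrees almost everywhere with the process \eqref{eq:mildprocess} driven by $W$ with coefficients $\hat f(\cdot,x,\eta)$ and $\hat g(\cdot,x,\eta)$. We take that process as the representative of $x$; the mild equation then holds for every $t$.

Finally, put $U(\theta,x)=V(\theta,x,\chi(\theta,x))$ and $u(t)=V(t,x(t),\eta(t))$. By Lemma~\ref{lem:degree}, $u$ is square integrable and $u(t)\in\Sol(\theta,x(t))$ almost everywhere. The construction of $\chi$ used only $\Psi$, $\cA$ and $g$.
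\end{proof}

\subsection{Sharpness}\label{sec:sharp}

By Theorem~\ref{thm:main}, if $\cA$ is positive on a subspace $\cM$, then every system in our class whose noise-free subspaces lie in $\cM$ is solvable. The converse also holds.

\begin{proposition}\label{prop:sharp}
Let $\cA$ be as in Assumption~\ref{ass:garding}, and let the closed subspace $\cM\subset H_2$ contain a unit vector $v_0$ with $\pair{\cA v_0}{v_0}\leq0$. There is a system with deterministic, time-independent coefficients which satisfies Assumptions~\ref{ass:stochastic}--\ref{ass:garding} with this $\cA$ and Assumption~\ref{ass:noise}(a),(b), whose noise-free subspaces lie in $\cM$, and which has no martingale mild solution.
\end{proposition}

\begin{proof}
Take $H_1=H_2$, $K=[-1,1]v_0$, $\Phi=-x$ and $\lambda=\varphi=J=F=0$. The left side of \eqref{eq:garding} is zero and the right side is nonnegative on $K$. Inequality \eqref{eq:coercive} holds with $u_0=0$ and $a=\mu=1$. Let $\beta$ be a Brownian motion, and let $W_1$ be an independent $H_1$-valued Wiener process whose covariance has kernel $\cM$. Consider
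\begin{equation}\label{eq:counter}
dx=-u\,dt+(1-\norm u)v_0\,d\beta+dW_1,\qquad x(0)=0.
\end{equation}
The noise-free subspaces lie in $\cM$.

Given a solution, put $y=\pair{x}{v_0}$ and $s=\pair{u}{v_0}$. The inequality says that $sy=|y|$, and $dy=-s\,dt+(1-|s|)\,d\beta$. Where $y\neq0$ we have $|s|=1$. The occupation times formula gives $\int_0^T1_{\{y=0\}}(1-|s|)^2dt=0$. So $|s|=1$ almost everywhere, and $y$ is absolutely continuous with $(y^2)'=-2|y|\leq0$. Hence $y\equiv0$ and $s=-y'=0$, a contradiction.
\end{proof}

For $H_2=\R$, the same inequality arises from $\Phi=u-x$, $\gamma=I$ and $J(z)=-z^2/2$. This is the setting of \cite{SZH} with $\delta=0$. We call it the \emph{relay inequality}.

\begin{example}[the conclusion cannot be strengthened]
Couple the relay inequality with $dx=u\,d\beta_1+(1-|u|)\,d\beta_2$, $x(0)=0$, on the filtration of $(\beta_1,\beta_2)$. The diffusion does not vanish, so Theorem~\ref{thm:main}(ii) applies. By the occupation times formula, every solution satisfies $x\neq0$ almost everywhere. It therefore solves Tanaka's equation $dx=\operatorname{sgn}(x)\,d\beta_1$. Then $x$ and $\beta_2$ are independent Brownian motions, and $\beta_1$ is a functional of $|x|$. So $\operatorname{sgn}x(T)$ is independent of $\cF_T$, and there is no solution on the given basis.

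Uniqueness in law can fail as well. In Example~\ref{ex:three} with $x=\beta_1$, the process $u=\operatorname{sgn}(x-r)$ is an equilibrium for every $r\in[-1,1]$.
\end{example}

\begin{example}[two further hypotheses cannot be dropped]
Add the load $\lambda=-\beta_2(t)$ to the relay inequality, and let
\[
dx=-u\,dt+(1-|u|)\,d\beta_1+d\beta_2,\qquad x(0)=0.
\]
All assumptions hold except \ref{ass:noise}(a). There is no solution, since $x-\beta_2$ would solve the scalar case of \eqref{eq:counter}.

Next, let $K$ be the unit ball of an infinite-dimensional space $H_1=H_2$, with metric projection $P_K$. By \cite{BS} there is a Lipschitz map $\cT:K\to K$ with $r=\inf_K\norm{u-\cT u}>0$. Take $\Phi=x+u-\cT P_Ku$, $\lambda=\varphi=J=F=0$, and $x=W$ with $Q$ injective. All assumptions hold, except that $\cA$ is now a negative multiple of the identity. An equilibrium satisfies $u=P_K(\cT u-x)$, and so $\norm{u-\cT u}\leq\norm x$. Hence there is none while $\norm{W(t)}<r$.
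\end{example}

\section{An application to the stochastic thermoelastic contact problem}\label{sec:application}

\subsection{The model}

We recall the model of \cite[Section~5]{SZH}, in its notation. A body occupies a bounded Lipschitz domain $D\subset\R^d$, $d\in\{2,3\}$. It is clamped on a boundary part $\Gamma_D$ of positive measure and may touch a foundation along $\Gamma_C$. With a gap $0\leq g_c\in L^2(\Gamma_C)$, put
\[
H_1=L^2(D),\qquad H_2=\{v\in H^1(D;\R^d):v|_{\Gamma_D}=0\},\qquad K=\{v\in H_2:v_\nu\leq g_c\text{ on }\Gamma_C\}.
\]
Here $v_\nu$ and $v_\tau$ are the normal and tangential traces, and $\gamma v=v_\nu\in Z=L^2(\Gamma_C)$. The temperature satisfies
\begin{equation}\label{eq:heat}
dx=[\kappa\Delta x-\rho x+Bu+r]\,dt+[Cx+D_0u+\sigma_0]\,dW,\qquad x(0)=x_0,
\end{equation}
with homogeneous mixed boundary conditions. The operators $B,C,D_0$ are bounded and linear, and $r,\sigma_0$ are predictable and square integrable. The mechanical data are a square-integrable load $\lambda$ and
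\begin{gather*}
\pair{\Phi(x,u)}{v}=\int_D\bigl(\mathbb C\varepsilon(u):\varepsilon(v)-\alpha_Tx\diver v\bigr)dz,\qquad
\varphi(\theta,u,v)=\int_{\Gamma_C}k(\theta,z,|u_\tau|)\,|v_\tau|\,d\Gamma,\\
J(w)=\int_{\Gamma_C}j_\nu(z,w)\,d\Gamma,\qquad F(v)=\int_{\Gamma_C}q\,|v_\tau|\,d\Gamma.
\end{gather*}
The tensor $\mathbb C$ is bounded, symmetric and uniformly positive, and $\alpha_T$ and $q\geq0$ are bounded. The friction bound $k\geq0$ is jointly measurable, predictable in $\theta$ and $L_k$-Lipschitz in its last variable, with $k(\theta,\cdot,0)\in L^2(\Gamma_C)$. The function $j_\nu$ is measurable in $z$ and locally Lipschitz in its second variable, with $j_\nu(\cdot,0)\in L^1(\Gamma_C)$. Its generalized gradient has linear growth uniformly in $z$, and $s\mapsto\partial j_\nu(z,s)+m_js$ is monotone.

Let $m_\Phi>0$ be the coercivity constant of the elastic form, and let $C_\nu,C_\tau$ be the norms of the traces. The result \cite[Theorem~5.1]{SZH} requires
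\begin{equation}\label{eq:oldsmall}
L_kC_\tau^2+m_jC_\nu^2<m_\Phi.
\end{equation}
We keep only a condition on the normal law at infinity: for some $d_0,m_\infty\geq0$,
\begin{equation}\label{eq:sign}
j_\nu^\circ(z,s;-s)\leq d_0+m_\infty s^2,\qquad m_\infty C_\nu^2<m_\Phi.
\end{equation}
Condition \eqref{eq:oldsmall} implies \eqref{eq:sign}, with $m_\infty$ slightly larger than $m_j$. The usual sign condition $j_\nu^\circ(z,s;-s)\leq d_1(1+|s|)$ also implies it, whatever $L_k$ and $m_j$ are. This covers adhesion laws with bounded tensile traction and any finite softening slope.

\subsection{Verification of the hypotheses}

Define $\cA$ by
\[
\pair{\cA v}{v}=\int_D\mathbb C\varepsilon(v):\varepsilon(v)\,dz-\int_{\Gamma_C}\bigl(L_k|v_\tau|^2+m_jv_\nu^2\bigr)d\Gamma.
\]
Let $W_1$ be a Wiener process on the same basis, independent of $W$, with injective trace-class covariance. The trace may be arbitrarily small.

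\begin{theorem}\label{thm:contact}
Assume \eqref{eq:sign}, and let $k(t,\cdot)$ and $\lambda(t,\cdot)$ be $\cF_0$-measurable for each $t$.
\begin{enumerate}[label=(\roman*)]
\item Let $W_1$ take values in $L^2(D)$, and add $dW_1$ to \eqref{eq:heat}. Suppose that $\alpha_T\neq0$ almost everywhere and that $\pair{\cA v}{v}>0$ for all nonzero $v\in H_2$ with $\diver v=0$. Then the contact problem has a martingale mild solution.
\item Let $W_1$ take values in $L^2(D;\R^d)$, and add $W_1(t)$ to the body force. Then the contact problem has a martingale mild solution for all values of $L_k$ and $m_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumptions~\ref{ass:stochastic} and~\ref{ass:data} are checked in \cite[Section~5]{SZH} without using \eqref{eq:oldsmall}. Let $v=u_1-u_2$. The friction terms on the left of \eqref{eq:garding} add up to at most $L_k\int_{\Gamma_C}|v_\tau|^2$. The Clarke terms add up to at most $m_j\int_{\Gamma_C}v_\nu^2$, because $J^\circ(w;h)\leq\int_{\Gamma_C}j_\nu^\circ(z,w;h)\,d\Gamma$. This proves \eqref{eq:garding}. By Korn's inequality and the compactness of the trace into $L^2(\Gamma_C;\R^d)$, the operator $\cA$ has the required form.

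Since $k,q\geq0$, condition \eqref{eq:sign} gives
\[
\Psi_{\theta,0}(u,0)\leq-(m_\Phi-m_\infty C_\nu^2)\norm u^2+\norm\lambda\norm u+d_0|\Gamma_C|,
\]
and \eqref{eq:coercive} follows by Young's inequality. Parts (a) and (b) of Assumption~\ref{ass:noise} are clear.

In case (i), $(D_x\Phi)^*v=-\alpha_T\diver v$, and the adjoint of the diffusion is injective because of $W_1$. So the noise-free subspace consists of the divergence-free fields.

In case (ii), enlarge the state to $(x,y)\in L^2(D)\times L^2(D;\R^d)$, with $dy=dW_1$ and $y(0)=0$, and subtract $\int_Dy\cdot v\,dz$ from $\pair{\Phi}{v}$. The assumptions checked above are unaffected. The adjoint of the derivative of $\Phi$ now sends $v$ to $(-\alpha_T\diver v,-v)$. Since the covariance of $W_1$ is injective, the noise-free subspace is $\{0\}$.

Theorem~\ref{thm:main} applies in both cases.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

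For coercive SDVHVIs of G\aa rding type, existence requires dominance only on the noise-free subspace, and this requirement is sharp. Full dominance gives a unique solution on any stochastic basis. Beyond it we obtain martingale solutions, and the examples show that uniqueness and solvability on the given basis are lost in general.

We do not know whether the differentiability in Assumption~\ref{ass:noise}(b) can be replaced by a condition on generalized derivatives. We also leave open whether solutions exist on the given basis when the diffusion does not depend on the equilibrium.

\end{document}
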